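# SHARP WORST-CASE BOUNDS FOR THE SOLUTION PATH OF THE LINEARIZED BREGMAN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman method computes the minimizer $x_\alpha$ of $\|x\|_1+\frac1{2\alpha}\|x\|^2$ subject to $Ax=b$, where $A$ is an $m\times n$ matrix of full row rank. Yin proved that $x_\alpha$ solves basis pursuit for large $\alpha$ by splitting the $\alpha$-axis into finitely many intervals on which the signs of $x_\alpha$ are constant. He also exhibited a false plateau, a nonoptimal point at which $x_\alpha$ rests for a range of $\alpha$. We determine the worst-case growth of both phenomena. With $k=\min\{m,n-m\}$, the largest number of intervals is $(n/k)^k$ up to a factor $2^{O(k)}$. The largest number of false plateaus with at most $m$ nonzeros (almost every $A$ has no others) is $\Theta(n^{\lfloor m/2\rfloor})$ for fixed $m\ge2$, and $\Theta(n^{n-m})$ for fixed $n-m$. If $n/m\to\infty$ and $\log n=o(m)$, there can be $(n/m)^{(1-o(1))m}$ intervals even for a one-sparse signal and a matrix with the restricted isometry property of any fixed order and constant. For fixed $m$, the linearized Bregman iterates themselves can pass through $\Theta(n^m)$ sign vectors.

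**Key words.** linearized Bregman, exact regularization, basis pursuit, regularization path, lower bounds.

**AMS subject classifications.** 90C31, 90C20, 65K10, 52C35.

## 1. Introduction

Throughout, an instance consists of a matrix $A\in\mathbb R^{m\times n}$ of rank $m<n$ and a vector $b\in\mathbb R^m$. The linearized Bregman method replaces the basis pursuit problem

$$\min\{\|x\|_1: Ax=b\}\tag{1.1}$$

by the strongly convex problem

$$\min\Big\{\|x\|_1+\frac1{2\alpha}\|x\|^2: Ax=b\Big\},\tag{1.2}$$

whose solution we denote by $x_\alpha$. Yin [17, Section 2.2] shows that each sign vector of $x_\alpha$ occurs on a single interval of $\alpha$, possibly a point, and that $x_\alpha$ solves (1.1) on the last interval. His argument bounds the number $J(A,b)$ of intervals only by the number $3^n$ of all sign vectors.

Call a vector $\bar x$ a *plateau* if $x_\alpha=\bar x$ for all $\alpha$ in some open interval, and a *false plateau* if it also fails to solve (1.1). The $2\times3$ example in [17, Section 2.3] has a false plateau, so the constancy of $x_\alpha$ does not certify that $\alpha$ is large enough. Let $P(A,b)$ be the number of false plateaus with at most $m$ nonzero entries. For almost every $A$ this counts all false plateaus; see Subsection 1.3.

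We study the maxima $J(m,n)$ and $P(m,n)$ of these two numbers over all $m\times n$ instances.

### 1.1. Contributions

Write $d=n-m$ and $k=\min\{m,d\}$. Our principal result, Theorem 2.8, is that for all $m<n$,

$$\max\big\{3^{k-1},\ (\lfloor n/k\rfloor-1)^k\big\}\ \le\ J(m,n)\ \le\ (2en/k)^k .$$

Hence $\log J(m,n)=k\log(n/k)+O(k)$. The upper bound only counts the sign vectors that the dimensions allow. For fixed $k$, then, a single path can visit a constant fraction of them.

Second, Theorem 2.10 shows that false plateaus obey a different law. We have $P(m,n)=\Theta(n^{\lfloor m/2\rfloor})$ for fixed $m\ge2$, and $P(m,n)=\Theta(n^d)$ for fixed $d$.

Third, the hypotheses of compressed sensing do not force a short path. Theorem 2.11 constructs long paths for a restricted isometry $A$ and a one-sparse signal. When the order and the constant of the isometry are fixed, $n/m\to\infty$, and $\log n=o(m)$, these instances satisfy $\log J(A,b)=(1-o(1))\log J(m,n)$.

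Finally, Theorem 2.13 transfers the lower bound to the linearized Bregman iteration with a fixed $\alpha$. For fixed $m$, the iterates can have $\Theta(n^m)$ distinct sign vectors. They can have $\Omega(n^{m-1})$ even when (1.2) is exact and its solution is one-sparse.

### 1.2. Earlier work

**1.2.1. Exact regularization.** Exactness for large $\alpha$ goes back to Mangasarian and Meyer [11] for linear programs. Friedlander and Tseng [5] treat convex programs. Lai and Yin [8] prove that $\alpha\ge10\|x^0\|_\infty$ recovers a sparse signal $x^0$ under a restricted isometry condition. These results concern the end of the path. González-Sanz, Nutz, and Riveros Valdevenito [7] characterize the polytopes on which quadratically regularized linear programs have monotone supports.

**1.2.2. Long paths.** The closest results concern other models. Gärtner, Jaggi, and Maria [6] construct support vector machines with $n$ points and $\Omega(2^{n/2})$ bends. Mairal and Yu [10] show that the longest Lasso path in $n$ variables has $(3^n+1)/2$ pieces. In both constructions the dimension of the data is proportional to $n$.

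In a fixed dimension $m$, Amenta and Ziegler [1] show that a planar shadow of a polytope with $n$ facets can have $\Theta(n^{\lfloor m/2\rfloor})$ vertices. A Lasso path with $m$ rows and generic data has $O(n^{\lfloor m/2\rfloor})$ pieces, because its sign vectors correspond to faces of the polytope $\{y:\|A^\top y\|_\infty\le1\}$ (see [16] and [12]). The exponent $m$ obtained here is therefore beyond the reach of such examples. Our paths use the cells of the hyperplane arrangement outside this polytope.

**1.2.3. Borrowed ideas.** Multiplying linear pieces by composing sawtooth maps is a familiar device for deep networks [13, 15]. Here the composition must arise from one convex problem, in which each stage acts back on the stage that drives it. Lemma 2.6 extends the tripling idea of [10]. Lemma 2.9 is a version of the deformed products of [1], and Lemma 2.2 is an application of the sampling argument of Clarkson and Shor [3].

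### 1.3. Optimality conditions and two elementary facts

Let $\operatorname{shrink}(v)=v-\operatorname{Proj}_{[-1,1]^n}(v)$. We write $\mathbf 1$ for a vector of ones, $e_1$ for a first unit vector, and $A_S$ for the columns of $A$ indexed by $S$. A feasible $x$ equals $x_\alpha$ exactly when $x=\alpha\operatorname{shrink}(A^\top y)$ for some $y$ [17, Theorem 2.2]. In particular,

$$A\operatorname{shrink}(A^\top y)=tb,\quad t>0\qquad\Longrightarrow\qquad x_{1/t}=t^{-1}\operatorname{shrink}(A^\top y).\tag{1.3}$$

*Plateaus.* If $x_\alpha$ has sign vector $\sigma$ and support $S$, then $(x_\alpha)_S+\alpha\sigma_S$ lies in the range of $A_S^\top$. Hence

$$(x_\alpha)_S=A_S^\dagger b-\alpha(I-A_S^\dagger A_S)\sigma_S .$$

On a plateau the last term vanishes. So distinct plateaus have distinct sign vectors, and $P(A,b)\le J(A,b)$. The vanishing also puts $\sigma_S$ in the range of $A_S^\top$, which for $|S|>m$ confines $A$ to a proper algebraic subset. Finally, at most one plateau solves (1.1), since such a plateau is the solution of least Euclidean norm.

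*Padding.* One may append a zero column to $A$, or append a variable together with the equation $x_{n+1}=0$. Either operation replaces $x_\alpha$ by $(x_\alpha,0)$. Thus $J(m,m+d)$ and $P(m,m+d)$ are nondecreasing in both $m$ and $d$.

Section 2 contains the theorems and their proofs. Section 3 discusses their scope.

## 2. Main Results

### 2.1. Upper bounds

Put $\Phi(k,n)=\sum_{i=0}^k2^i\binom ni$. For $1\le k\le n$ we have $\Phi(k,n)\le(2en/k)^k$.

**Lemma 2.1.** *The vectors $\operatorname{shrink}(A^\top y)$, $y\in\mathbb R^m$, have at most $\Phi(m,n)$ sign vectors. The solutions of $Ax=b$ have at most $\Phi(d,n)$ sign vectors.*

*Proof.* Fix $h\ge0$ and affine functions $\ell_1,\dots,\ell_n$ on an affine space of dimension $j$. Classify the points by recording, for each $i$, whether $\ell_i<-h$, $|\ell_i|\le h$, or $\ell_i>h$. We show that there are at most $\Phi(j,n)$ classes. The two claims are the cases $h=1$ and $h=0$.

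The bound is clear if $j=0$ or $n=0$. Otherwise consider the classes of the first $n-1$ functions, which are convex. If $\ell_n$ is constant, it splits none of them. If not, it splits a class into at most $1+\nu_++\nu_-$ parts, where $\nu_\pm\in\{0,1\}$ indicates whether the class meets the hyperplane $\ell_n=\pm h$. By induction, each of these hyperplanes meets at most $\Phi(j-1,n-1)$ classes. The total is at most $\Phi(j,n-1)+2\Phi(j-1,n-1)=\Phi(j,n)$. ∎

**Lemma 2.2.** $P(m,n)\le2\cdot8^m\binom{2n+1}{\lfloor m/2\rfloor}$.

*Proof.* Choose a dual vector $y$ for each plateau counted by $P(A,b)$. Each such $y$ violates at most $m$ of the $2n$ inequalities $\pm(A^\top y)_i\le1$, and different plateaus give different violated sets. Multiply each $y$ by a number slightly below 1, so that no inequality is tight. Then perturb the inequalities so that any $m$ of their hyperplanes meet in exactly one point and no $m+1$ meet. Neither step changes the violated sets.

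The chosen points lie in distinct cells of the arrangement. Each of these cells has a vertex, which violates at most $m$ inequalities, and each vertex belongs to $2^m$ cells. Hence $P(A,b)\le2^mV$, where $V$ counts the vertices that violate at most $m$ inequalities.

Keep each inequality independently with probability $1/2$. Each of the $V$ points is a vertex of the resulting polyhedron with probability at least $4^{-m}$. If this polyhedron has vertices, one more inequality truncates it to a polytope and retains all of them. By the upper bound theorem [12], an $m$-polytope with at most $N$ facets has at most $2\binom N{\lfloor m/2\rfloor}$ vertices. Taking expectations gives $4^{-m}V\le2\binom{2n+1}{\lfloor m/2\rfloor}$. ∎

### 2.2. Long paths with few equations

A *system* is a pair $B\in\mathbb R^{p\times n}$, $c\in\mathbb R^n$, where $p=0$ is allowed. Its residual at $(\tau,\zeta)\in\mathbb R\times\mathbb R^p$ is

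$$\rho(\tau,\zeta)=\tau\mathbf 1+B^\top\zeta-c .$$

A nonempty index set $S$ is *balanced* if $B_S$ has rank $p$ and there is a point $(\tau,\zeta)$, called a witness, at which

$$\rho_i>0\ \ (i\in S),\qquad\rho_i<0\ \ (i\notin S),\qquad B_S\rho_S=0 .$$

The first lemma places all balanced sets of a system on one path.

**Lemma 2.3.** *Let $A$ have first row $(\mathbf 1-\varepsilon c)^\top$ and remaining rows $B$, and let $b=e_1$. If $\varepsilon>0$ is small enough, then for every balanced $S$ the matrix $A_S$ has full row rank, and there are $y$ and $t>0$ with*

$$y_1>0,\quad(A^\top y)_i>1\ \ (i\in S),\quad|(A^\top y)_i|<1\ \ (i\notin S),\quad A\operatorname{shrink}(A^\top y)=te_1.\tag{2.1}$$

*Thus $x_{1/t}$ has support $S$. If $|S|=p+1$, then $x_{1/t}$ is a plateau.*

*Proof.* There are finitely many balanced sets, so it suffices to treat one. Take a witness $(\tau,\zeta)$ and set $y=(1,\varepsilon\zeta)/(1-\varepsilon\tau)$. Then

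$$A^\top y=\mathbf 1+\frac{\varepsilon}{1-\varepsilon\tau}\,\rho .$$

For small $\varepsilon$ the inequalities in (2.1) hold, and $u=\operatorname{shrink}(A^\top y)$ is a positive multiple of $\rho_S$, extended by zeros. Therefore $Bu=0$, while $t:=(\mathbf 1-\varepsilon c)^\top u>0$. This proves (2.1). It also shows that the first row of $A_S$ is not in the row space of $B_S$, so $A_S$ has full row rank. By (1.3), $x:=x_{1/t}$ has support $S$.

If $|S|=p+1$, then $A_S$ is invertible. The vector $y(\alpha)=A_S^{-\top}(\mathbf 1+x_S/\alpha)$ equals $y$ at $\alpha=1/t$. For nearby $\alpha$ it satisfies the same strict inequalities, so $\alpha\operatorname{shrink}(A^\top y(\alpha))=x$. ∎

The next lemma is the source of the exponent $m$. With one new row, it makes a given system run back and forth $r-1$ times.

**Lemma 2.4.** *Let $r\ge2$. If a system with $p$ rows and $n$ columns has $N$ balanced sets, then some system with $p+1$ rows and $n+r$ columns has at least $(r-1)N$ balanced sets.*

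*Proof.* We first build a sawtooth. Let $\chi_j=1$ for odd $j$ and $\chi_j=0$ for even $j$. Set

$$\tau_1=\tau_2=0,\qquad\tau_{j+1}=\tau_j+\frac2{|1-2r\chi_j/j|}\quad(2\le j\le r).$$

Let $\varphi$ be continuous on $[0,\tau_{r+1}]$, with $\varphi(0)=0$ and slope $\chi_j/j$ on $I_j=[\tau_j,\tau_{j+1}]$ for $2\le j\le r$. Define the affine functions

$$\rho_i(\tau,\xi)=\tau-\tau_i+(-1)^i\big(\xi-\varphi(\tau_i)\big)\quad(1\le i\le r),\qquad\pi(\tau,\xi)=\tau-2r\xi-1 .$$

Along the graph $\xi=\varphi(\tau)$ they have three properties.

(a) In the interior of $I_j$, we have $\rho_i>0$ for $i\le j$ and $\rho_i<0$ for $i>j$. Indeed, $\rho_i$ vanishes at $\tau_i$ and has slope at least $2/3$.

(b) On $I_j$, we have $\sum_{i\le j}(-1)^i\rho_i=0$. This sum has slope $-\chi_j+j(\chi_j/j)=0$. It is zero at $\tau=0$, and each new term is zero when it enters.

(c) The function $\pi$ vanishes at the midpoint of each $I_j$. It starts at $-1$, increases by 2 on each even interval, and decreases by 2 on each odd interval.

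Now let $(B',c')$ be the given system. The new system has variables $\tau$ and $(\xi,\zeta)$. Its residuals are $\rho_1,\dots,\rho_r$ and the $n$ entries of

$$\pi(\tau,\xi)\mathbf 1+B'^\top\zeta-\varepsilon c'.\tag{2.2}$$

Each residual has coefficient 1 on $\tau$, as required. With $\beta=((-1)^i)_{i\le r}$, the new matrix is

$$B=\begin{bmatrix}\beta^\top&-2r\mathbf 1^\top\\0&B'\end{bmatrix}.$$

Fix $j\in\{2,\dots,r\}$ and a balanced set $S'$ of $(B',c')$, with witness $(\tau',\zeta')$ and residual $\rho'$. Put $f=\sum_{i\in S'}\rho'_i$. Let $S$ consist of the first $j$ new columns together with $S'$. Take $\zeta=\varepsilon\zeta'$, and determine $(\tau,\xi)$ from

$$\pi(\tau,\xi)=\varepsilon\tau',\qquad\sum_{i\le j}(-1)^i\rho_i(\tau,\xi)=2r\varepsilon f.\tag{2.3}$$

This linear system has determinant $j-2r\chi_j\ne0$. By (b) and (c), its solution tends, as $\varepsilon\to0$, to the point of the graph above the midpoint of $I_j$. So for small $\varepsilon$ the signs of $\rho_1,\dots,\rho_r$ are those in (a). The vector (2.2) equals $\varepsilon\rho'$. Hence the residual is positive on $S$ and negative elsewhere.

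The first row of $B_S\rho_S=0$ is the second equation of (2.3). The other rows hold because $S'$ is balanced. The block form of $B$ shows that $B_S$ has rank $p+1$. Thus $S$ is balanced. One $\varepsilon$ serves all $(r-1)N$ pairs $(j,S')$. ∎

**Corollary 2.5.** *For $m\ge1$ and $r\ge2$, there is an $m\times mr$ matrix $A$ with at least $(r-1)^m$ sets $S$ for which $A_S$ has rank $m$ and (2.1) is solvable with $t>0$. In particular, $J(A,e_1)\ge(r-1)^m$.*

*Proof.* The system with $p=0$ and $c=(1,\dots,r)$ has the $r$ balanced sets $\{1,\dots,j\}$, with witnesses $\tau=j+\frac12$. Apply Lemma 2.4 a total of $m-1$ times, and then Lemma 2.3. ∎

### 2.3. Long paths with a small null space

When $d$ is small we work in the feasible set. Consider problems of the form

$$\min_{z\in\mathbb R^d}\ \tfrac12z^\top Qz-\theta g^\top z+\sum_{i=1}^N|\ell_i(z)|,\tag{2.4}$$

where $Q$ is positive definite, $g\ne0$, the $\ell_i$ are affine, and $\theta\in\mathbb R$ is a parameter. Let $\sigma\in\{-1,0,1\}^N$ have zero set $Z$. Call $\sigma$ *strict* if the gradients $\nabla\ell_i$, $i\in Z$, are linearly independent and there are $\theta,z,\mu$ with

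$$\operatorname{sign}\ell(z)=\sigma,\qquad Qz-\theta g+\sum_i\mu_i\nabla\ell_i=0,\qquad\mu_i=\sigma_i\ \ (i\notin Z),\qquad|\mu_i|<1\ \ (i\in Z).$$

**Lemma 2.6.** *For $d,r\ge1$, there is a problem (2.4) with $N=dr$ that has at least $(2r+1)^d$ strict sign vectors, at least $r^d$ of which have $d$ zeros.*

*Proof.* Put $c_i=2i-r-1$ for $1\le i\le r$, and

$$H_\theta(\xi)=\tfrac12\xi^2-\theta\xi+\sum_{i=1}^r|\xi-c_i| .$$

For every integer $j\in[-r,r]$ we have $\sum_i\operatorname{sign}(j-c_i)=j$. Hence $\xi=j$, $\theta=2j$, $\mu_i=\operatorname{sign}(j-c_i)$ witness a strict sign vector. These $2r+1$ sign vectors are distinct, and $r$ of them have a zero. This settles $d=1$.

For the induction step, take a problem with data $(Q',g',\ell')$ and form

$$H_\theta(\xi)+\varepsilon^3\Big(\tfrac12z^\top Q'z+\sum_i|\ell_i'(z)|\Big)-\varepsilon^2(2\xi-\theta)\,g'^\top z .$$

This has the form (2.4) in the variables $(\xi,z)$, with $g=(1,-\varepsilon^2g')$. Its quadratic part is positive definite for small $\varepsilon$, because the Schur complement of the block $\varepsilon^3Q'$ is $1-4\varepsilon g'^\top Q'^{-1}g'$.

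Fix an integer $j\in[-r,r]$ and a strict sign vector $\sigma'$ of the old problem, with witness $(\theta',z',\mu')$. Keep $z=z'$ and the multipliers $\mu'$, and impose $\theta=2\xi-\varepsilon\theta'$. Then stationarity in $z$ holds. Stationarity in $\xi$ reads

$$\sum_{i=1}^r\mu_i-\xi=\Delta,\qquad\Delta:=2\varepsilon^2g'^\top z'-\varepsilon\theta',$$

where $\mu_i$ is the multiplier of $\xi-c_i$.

Set $\mu_i=\operatorname{sign}(j-c_i)$ whenever $c_i\ne j$. If $j$ is not one of the $c_i$, take $\xi=j-\Delta$. If $j=c_i$, take $\xi=j$ and $\mu_i=\Delta$. For small $\varepsilon$ we have $|\Delta|<1$, so in both cases we obtain a witness for $\big((\operatorname{sign}(j-c_i))_i,\sigma'\big)$. The gradients in its zero set are independent, since the new functions involve only $\xi$ and the old ones only $z$. Thus the two counts are multiplied by $2r+1$ and by $r$. ∎

**Lemma 2.7.** *For $d,r\ge1$, there is an instance with $m=dr+1$ and $n=m+d$ such that $J(A,b)\ge(2r+1)^d$ and $P(A,b)\ge r^d-1$.*

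*Proof.* Take the problem from Lemma 2.6. We realize its quadratic and linear terms by $d+1$ coordinates that stay positive.

Let $v=(2,1,\dots,1)\in\mathbb R^{d+1}$, and let the columns of $U$ be an orthonormal basis of $(v+\mathbf 1)^\perp$. Since $v+\mathbf 1$ is not parallel to $\mathbf 1$, we have $U^\top\mathbf 1\ne0$. We may therefore choose the basis so that $U^\top\mathbf 1=-\kappa Q^{-1/2}g$ for some $\kappa>0$. Then $W=UQ^{1/2}$ satisfies

$$W^\top W=Q,\qquad W^\top(v+\mathbf 1)=0,\qquad W^\top\mathbf 1=-\kappa g .$$

The affine map $x(z)=(\varepsilon^2\ell(z),\,v+\varepsilon Wz)$ from $\mathbb R^d$ to $\mathbb R^n$ is injective. Write its image as $\{x:Ax=b\}$, with $A$ of full row rank $m$.

Put $\alpha=1+\varepsilon\theta/\kappa$. Wherever $v+\varepsilon Wz>0$, the function $\varepsilon^{-2}\big(\alpha\|x(z)\|_1+\frac12\|x(z)\|^2\big)$ equals a constant plus

$$\tfrac12z^\top Qz-\theta g^\top z+\alpha\sum_i|\ell_i(z)|+\tfrac{\varepsilon^2}2\sum_i\ell_i(z)^2.\tag{2.5}$$

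Fix a strict $\sigma$ and the value $\theta$ of its witness. Stationarity of (2.5), with $\mu_i=\sigma_i$ off $Z$ and $\ell_Z(z)=0$, is a square linear system for $(z,\mu_Z)$. At $\varepsilon=0$ it is nonsingular, because $Q$ is positive definite and the gradients in $Z$ are independent. For small $\varepsilon$, its solution therefore satisfies all the strict inequalities of the witness, as well as $v+\varepsilon Wz>0$.

It follows that $x(z)$ is a local, hence global, minimizer of (1.2). Thus $\operatorname{sign}(x_\alpha)=(\sigma,\mathbf 1)$, and one $\varepsilon$ serves all strict $\sigma$.

The inequalities also survive small changes of $\theta$, and hence of $\alpha$. If $|Z|=d$, the equations $\ell_Z(z)=0$ determine $z$. Then $x(z)$ is a plateau with $m$ nonzeros. All but at most one of these plateaus are false. ∎

**Theorem 2.8.** *For $1\le m<n$ and $k=\min\{m,n-m\}$,*

$$\max\big\{3^{k-1},\ (\lfloor n/k\rfloor-1)^k\big\}\le J(m,n)\le\Phi(k,n).$$

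*In particular, $(n/(3k))^k\le J(m,n)\le(2en/k)^k$.*

*Proof.* The upper bound is Lemma 2.1. For the lower bounds we use padding freely. If $k\ge2$, Lemma 2.7 with $r=1$ and nullity $k-1$ gives $3^{k-1}$. For $k=1$ this bound is trivial.

If $k=m$, apply Corollary 2.5 with $r=\lfloor n/m\rfloor$. If $k=d<m$, apply Lemma 2.7 with $r=\lfloor(m-1)/d\rfloor\ge1$, and note that $2r+1\ge\lfloor m/d\rfloor=\lfloor n/d\rfloor-1$. The last statement follows from $\lfloor a\rfloor-1\ge a/3$ for $a\ge2$. ∎

### 2.4. False plateaus

By Lemma 2.3, balanced sets of size $p+1$ give plateaus. We obtain such sets from a parametric linear program

$$\max_{\zeta\in\mathbb R^p}\{w^\top\zeta:\ \rho(\tau,\zeta):=\tau g+B^\top\zeta-c\le0\},\qquad g>0.\tag{2.6}$$

Call a set $S$ of $p$ indices a *basis* if $B_S$ is invertible, $\lambda=B_S^{-1}w$ is positive, and at some witness $(\tau,\zeta)$ we have $\rho_S=0$ and $\rho_i<0$ for $i\notin S$.

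**Lemma 2.9.** *For $q\ge1$ and $r\ge2$, there is a program (2.6) with $p=2q-1$, with $qr$ constraints, and with at least $(r-1)^q$ bases.*

*Proof.* For $q=1$, use one variable $\xi$, the residuals $\xi+2i\tau-i^2$ for $1\le i\le r$, and $w=1$. At $(\tau,\xi)=(j,-j^2)$ the residuals are $-(i-j)^2$. So each $\{j\}$ is a basis.

Given a program $(g',B',c',w')$, introduce two more variables $\xi,\omega$ and put $\pi=\tau+\omega$. Use the objective $\xi+\varepsilon w'^\top\zeta$ and the residuals

$$\rho_i=\xi+2i\tau-i^2+(-1)^i\pi\quad(1\le i\le r),\qquad\pi g'+B'^\top\zeta-\varepsilon c' .$$

All coefficients of $\tau$ are positive. Fix $1\le j<r$ and an old basis $S'$, with multipliers $\lambda'$ and witness $(\tau',\zeta')$. We claim that, for small $\varepsilon$, the new constraints $j,j+1$ together with $S'$ form a basis.

The basis matrix is block triangular with invertible diagonal blocks. The multipliers are $\varepsilon\lambda'$ on $S'$, and the other two satisfy

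$$\lambda_j+\lambda_{j+1}=1,\qquad(-1)^j(\lambda_j-\lambda_{j+1})=-\varepsilon\,(g'_{S'})^\top\lambda' .$$

They are positive for small $\varepsilon$.

For the witness, take $\pi=\varepsilon\tau'$ and $\zeta=\varepsilon\zeta'$, and solve $\rho_j=\rho_{j+1}=0$ for $(\tau,\xi)$. The old residuals are multiplied by $\varepsilon$. As $\varepsilon\to0$, we have $(\tau,\xi)\to(j+\frac12,-j(j+1))$, so $\rho_i\to-(i-j)(i-j-1)$. This limit is negative for $i\ne j,j+1$. The claim follows, and each step multiplies the number of bases by at least $r-1$. ∎

**Theorem 2.10.** *Let $2\le m<n$, $q=\lfloor m/2\rfloor$, and $d=n-m$. The largest number of false plateaus with at most $m$ nonzeros satisfies*

$$\Big(\Big\lfloor\frac{n-2}q\Big\rfloor-1\Big)^q-1\le P(m,n)\le2\cdot8^m\binom{2n+1}q,\tag{2.7}$$

$$\Big\lfloor\frac{m-1}d\Big\rfloor^d-1\le P(m,n)\le\Big(\frac{2en}d\Big)^d.\tag{2.8}$$

*Hence $P(m,n)=\Theta(n^{\lfloor m/2\rfloor})$ for fixed $m$, and $P(m,n)=\Theta(n^d)$ for fixed $d$.*

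*Proof.* The upper bounds follow from Lemmas 2.2 and 2.1. The lower bound in (2.8) is trivial if $m-1<d$, and otherwise follows from Lemma 2.7 and padding.

For the lower bound in (2.7), let $r=\lfloor(n-2)/q\rfloor\ge1$. We may assume $r\ge2$. Take the program of Lemma 2.9 and divide each residual by its coefficient $g_i$. This preserves the bases and produces a system in the sense of Subsection 2.2. Append one more residual,

$$\rho_0=\tau-\eta w^\top\zeta+K,$$

where $K$ is so large that $\tau+K>0$ at the chosen witness of every basis.

Fix a basis $S$ with multipliers $\lambda$. Let $\bar\rho_0$ be the value of $\rho_0$ at its witness, which is positive for small $\eta>0$. Move $\zeta$ by $\nu B_S^{-\top}\lambda$, where

$$\nu=\frac{\eta\bar\rho_0}{1+\eta^2\|\lambda\|^2}.$$

At the new point, $\rho_S=\nu\lambda>0$ and $\rho_0=\bar\rho_0-\eta\nu\|\lambda\|^2=\nu/\eta>0$. Consequently $B_S\rho_S-\eta w\rho_0=0$. The other residuals remain negative for small $\eta$, because $\nu\to0$.

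Thus $S\cup\{0\}$ is balanced and has $p+1=2q$ elements. Lemma 2.3 gives a $2q\times(qr+1)$ instance with at least $(r-1)^q$ plateaus, each with $2q$ nonzeros. All but at most one are false. Since $qr+2\le n$, the instance can be padded to size $m\times n$. ∎

### 2.5. Restricted isometries and one-sparse signals

A matrix $A$ has the restricted isometry property of order $s$ with constant $\delta$ if $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for every $x$ with at most $s$ nonzeros. Logarithms are natural.

**Theorem 2.11.** *Let $0<\delta<1$, $1\le s\le m$, and $n\ge2m$. Put*

$$p=\lceil1024\,\delta^{-2}s\log(en/s)\rceil,\qquad L=\lceil3s/\delta\rceil .$$

*Suppose that $p<m$ and $r:=\lfloor(n-1)/(L(m-p))\rfloor\ge2$. Then there is an $m\times n$ matrix $A$ of full row rank, with the restricted isometry property of order $s$ and constant $\delta$, such that for $b=Ae_1$ the vector $e_1$ is the unique solution of (1.1) and*

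$$J(A,b)\ge(r-1)^{m-p}.$$

*Proof.* Take the matrix of Corollary 2.5 with $m-p$ rows and $(m-p)r$ columns. Repeat each column $L$ times, and pad with zero columns to obtain a matrix $\hat A$ with $n-1$ columns. Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each group of copies and zero on the padding. By the Cauchy–Schwarz inequality, every $s$-sparse $w$ satisfies

$$\|\Pi w\|^2\le(s/L)\|w\|^2\le(\delta/3)\|w\|^2 .$$

Let $G_0\in\mathbb R^{p\times(n-1)}$ have independent $N(0,1/p)$ entries, and put $G=G_0(I-\Pi)$. We use the usual union bound (cf. [2]). For $j\le p$, the singular values of a $p\times j$ standard Gaussian matrix lie within $\sqrt j+a$ of $\sqrt p$ with probability at least $1-2e^{-a^2/2}$ [4, Theorem II.13].

Take $a=\delta\sqrt p/16\ge\sqrt s$. On a fixed subspace of dimension at most $s$, the matrix $G_0$ then preserves squared norms within a factor $1\pm\delta/3$, except with probability $2e^{-\delta^2p/512}\le2(en/s)^{-2s}$. There are at most $(en/s)^s$ subspaces $(I-\Pi)\mathbb R^T$ with $|T|=s$. So, with positive probability,

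$$(1-2\delta/3)\|w\|^2\le\|Gw\|^2\le(1+\delta/3)\|w\|^2\quad\text{for all $s$-sparse }w.\tag{2.9}$$

The rank of $I-\Pi$ is at least $2(n-1)/3\ge m>p$, so $G$ has rank $p$ almost surely. Fix a $G$ with both properties, and set

$$A=\begin{bmatrix}e_1&\eta\hat A\\0&G\end{bmatrix}.$$

The rows of $\hat A$ lie in the range of $\Pi$, and the rows of $G$ are orthogonal to that range. Hence $A$ has full row rank for $\eta>0$. By (2.9), its isometry constant at $\eta=0$ is at most $2\delta/3$, so it is at most $\delta$ for small $\eta$.

Choose $\eta$ also so small that all entries of $\eta\hat A$ have modulus less than 1. The first equation of $Ax=b$ then forces $\|x\|_1\ge1$, with equality only for $x=e_1$.

Finally, take $S,y,t$ from Corollary 2.5 and put $\tilde y=(y/\eta,0)$. Then $\operatorname{shrink}(A^\top\tilde y)=(u_1,\hat u)$, where $u_1\ge0$ and $\hat u$ is supported exactly on the copies of $S$. Since $\hat u$ lies in the range of $\Pi$, we have $G\hat u=0$. Therefore

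$$A\operatorname{shrink}(A^\top\tilde y)=(u_1+\eta Lt)\,b .$$

By (1.3), each $S$ contributes a different sign vector to the path. ∎

For fixed $s$ and $\delta$, with $n/m\to\infty$ and $\log n=o(m)$, we have $p=o(m)$ and $r=\Theta(n/m)$. Together with Theorem 2.8, this gives $J(A,b)=(n/m)^{(1-o(1))m}$.

On the same data, $(1-\lambda)_+e_1$ minimizes $\frac12\|Ax-b\|^2+\lambda\|x\|_1$ for every $\lambda>0$. So the Lasso has a solution path with only two pieces.

### 2.6. The linearized Bregman iterates

Following [17, Theorem 1.1], write the method as

$$y^0=0,\qquad x^j=\alpha\operatorname{shrink}(A^\top y^j),\qquad y^{j+1}=y^j+b-Ax^j.\tag{2.10}$$

This is gradient descent with unit step on $F(y)=-b^\top y+\frac\alpha2\|\operatorname{shrink}(A^\top y)\|^2$. Scaling down one equation makes one dual coordinate slow, while the others stay close to equilibrium.

**Lemma 2.12.** *Suppose that $\bar y_1>0$ and $\nabla F(\bar y)=-\nu e_1$ with $\nu>0$. Suppose also that no entry of $A^\top\bar y$ is $\pm1$, and that the columns with $|(A^\top\bar y)_i|>1$ span $\mathbb R^m$. Fix $\kappa>0$ with $\alpha\kappa^2\|A\|^2\le1$, and let $D=\kappa\operatorname{diag}(\eta,1,\dots,1)$. Then, for all small $\eta>0$, some iterate $x^j$ for the instance $(DA,Db)$ has the sign vector of $\operatorname{shrink}(A^\top\bar y)$.*

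*Proof.* Multiply the dual iterates of the scaled instance by $D$, and call the results $y^j$. Then $x^j=\alpha\operatorname{shrink}(A^\top y^j)$ and $y^{j+1}=y^j-D^2\nabla F(y^j)$. For $\eta\le1$ we have $\alpha\|DA\|^2\le1$, so

$$F(y^{j+1})\le F(y^j)-\tfrac12\|D\nabla F(y^j)\|^2 .$$

The iterates stay in $\{F\le F(0)\}$, which is compact because $A$ has full row rank. Let $\Gamma$ bound $\|\nabla F\|$ on this set. Summing the last inequality gives

$$\sum_j\|D\nabla F(y^j)\|^2\le2\big(F(0)-\min F\big).\tag{2.11}$$

Hence every cluster point $y^*$ of the iterates minimizes $F$. Convexity gives $F(\bar y)>F(y^*)\ge F(\bar y)-\nu(y_1^*-\bar y_1)$, so $y_1^*>\bar y_1$.

Thus $y_1^j$ travels from 0 past $\bar y_1$ in steps of length at most $\kappa^2\eta^2\Gamma$. For $\eta<\bar y_1$, at least $\lfloor1/(\kappa^2\eta\Gamma)\rfloor$ iterates have $y_1^j\in[\bar y_1-\eta,\bar y_1]$. By (2.11), one of them, say $y(\eta)$, satisfies $\sum_{i\ge2}(\partial_iF(y(\eta)))^2=O(\eta)$.

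As $\eta\to0$, every cluster point of $y(\eta)$ therefore minimizes $F$ on the hyperplane $y_1=\bar y_1$. The point $\bar y$ is such a minimizer. It is the only one, because $F$ is a strongly convex quadratic near $\bar y$. So $y(\eta)\to\bar y$, and the sign vectors agree for small $\eta$. ∎

**Theorem 2.13.** *Let $m\ge2$, $n\ge2m$, and $r=\lfloor n/m\rfloor$. On every $m\times n$ instance, the iterates $x^j$ of (2.10) have at most $(2en/m)^m$ distinct sign vectors. Conversely:*

*(i) There are an $m\times n$ instance and $0<\alpha\le\|A\|^{-2}$ for which they have at least $(r-1)^m$.*

*(ii) There are an $m\times n$ instance and $0<\alpha\le\|A\|^{-2}$ for which they have at least $(r-1)^{m-1}$, while $x_\alpha$ is one-sparse and solves (1.1).*

*Proof.* The upper bound is Lemma 2.1. In both constructions below, we append zero columns to reach $n$ columns.

For (i), take $A$ and the triples $(S,y,t)$ from Corollary 2.5, with $b=e_1$. Choose $\alpha$ so that $\alpha t<1$ for every triple. Then $\nabla F(y)=(\alpha t-1)e_1$, and Lemma 2.12 applies to all the triples with a common $\eta$.

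For (ii), take the matrix $A'$ of Corollary 2.5 with $m-1$ rows. Choose $\alpha$ as before, and choose $K$ larger than all the values $y_1$. Set

$$A=\begin{bmatrix}1&0\\e_1/K&A'\end{bmatrix},\qquad b=\begin{bmatrix}K\\e_1\end{bmatrix}.$$

The feasible points are $(K,x')$ with $A'x'=0$. So $(K,0)$ solves both (1.1) and (1.2). For each triple, put

$$\bar y=\Big(1+\frac{K(1-\alpha t)}\alpha-\frac{y_1}K,\ \ y\Big).$$

Then $\bar y_1>0$, the first entry of $A^\top\bar y$ exceeds 1, and $\nabla F(\bar y)=-K\alpha t\,e_1$. The remaining hypotheses of Lemma 2.12 follow from (2.1) and the rank of $A'_S$. Scaling the rows does not change the solution, so the lemma completes the proof. ∎

## 3. Discussions and Conclusions

The finiteness of $J$, on which the exactness proof in [17] rests, cannot be strengthened to a polynomial bound in $m$ and $n$. Any continuation method that visits every interval needs as many steps as Theorems 2.8 and 2.11 indicate. Kicking [14] merges consecutive iterations with the same $x^j$, so it is subject to the lower bounds of Theorem 2.13. The same is true of an ideal version that merges all consecutive iterations with the same sign vector.

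These are worst-case statements about exact sign vectors, and the instances use widely separated scales. They do not cover update rules that jump over many intervals, such as those proposed in [17, Section 2.5]. Nor do they describe random data; for the Lasso, random perturbations are known to shorten the path [9].

Two gaps remain. The first is the factor $2^{O(k)}$ in Theorem 2.8. In terms of $n$ alone, Lemmas 2.1 and 2.7 give

$$3^{\lfloor(n-1)/2\rfloor}\le\max_mJ(m,n)\le(2\sqrt2)^n .$$

The exponential growth rate is thus strictly below the Lasso's rate of 3, but we have not determined it. The second gap concerns plateaus with more than $m$ nonzeros, which occur only for degenerate matrices. Lemma 2.1 bounds their number by $O(n^m)$ for fixed $m$, and we do not know whether $O(n^{\lfloor m/2\rfloor})$ holds for them as well.
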